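# Write capacity of a bidirectional brain-computer interface in plastic spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-triggered stimulation with a bidirectional brain-computer interface (BBCI) can strengthen a chosen cortical pathway. How many connections can such a device set independently, and what must it record to do so? We study these questions in discrete-time, subcritical recurrent networks with probabilistic spiking and sufficiently slow multiplicative spike-timing-dependent plasticity (STDP). Over a fixed number of plasticity timescales, $m$ binary stimulation channels can independently set at most $O(m/\delta^2)$ synapses with margin $\delta$. This holds for every closed-loop controller and network size, and allows inhibition and nonlinear neurons. For weak coupling it holds however long conditioning lasts. In the linear excitatory model, with small $\delta$, the bound is attained on every graph with weak individual synapses and enough disjoint connections. The controller knows the network and triggers each channel on a vote among order $\delta^{-2}$ neurons. In the same model with constant external rates, reaching this capacity requires order $\delta^{-2}$ recording and stimulation channels in total, up to logarithms. In suitable networks that many suffice.

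## I. Introduction

Cortical circuits are reshaped by their own activity, and an implant that records and stimulates can take part in this process. Jackson, Mavoori and Fetz [1] used the spikes of one motor cortical neuron to trigger stimuli at a second site, and changed the functional connection between the two sites. Lajoie, Krouchev, Kalaska, Fairhall and Fetz [2] explained this with a recurrent spiking network under STDP, building on [3,4]. They asked how such protocols can be scaled up, and how population activity should be used to trigger stimulation. They also proposed searching for protocols that produce a prescribed connectivity.

Later work has developed particular protocols. Kromer and Tass [5] analyzed how periodic multichannel stimulation reshapes connections between subpopulations. Borra, Cocco and Monasson [6] computed stimuli that train plastic rate networks to perform tasks. Rao [7] identifies goal-directed, multi-electrode plasticity as an open problem. Bounds on synaptic memory, such as [8], address a different constraint, since each synapse there receives its own training signal. We know of no earlier result giving the number of connections that the best protocol can control.

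This number is not evident from counting. One channel affects very many synapses. Over a day it can emit millions of bits, each depending on everything recorded so far. We call the number of synaptic changes that can be *chosen independently* the write capacity. For $m$ stimulation channels, $r$ recorded neurons and a small margin $\delta$, in subcritical networks with slow plasticity and a fixed conditioning time, we prove the following.

1. The write capacity is $O(m/\delta^2)$ for every controller and network size.
2. In large linear excitatory networks with weak individual synapses, a controller that knows the network attains this order by triggering on a population vote.
3. In linear networks with constant external rates, attaining it requires $m+r$ to be at least of order $\delta^{-2}$, up to logarithms. This threshold cannot be raised.

The tradeoff $m/\delta^2$ is familiar from random access codes [9], for which majority is the optimal one-bit encoding [10]. We show that a plastic network under prolonged feedback control obeys the same tradeoff, as though each channel carried a bounded number of bits.

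## II. Results

The network has $N$ neurons and a set $E$ of synapses $e=(j\to i)$, with $j\ne i$. Time is divided into bins, as in the simulations of [2]. Spikes are denoted $S_i(t)\in\{0,1\}$, with $S_i(t)=0$ for $t\le0$. Synapse $e$ has strength $J_ew_e(t)$, where $J_e$ is fixed and $w_e\in[0,1]$ is plastic. The interface emits pulses $u(t)\in\{0,1\}^m$. Given the past and the current pulses, neurons spike independently with probabilities

$$\lambda_i(t)=\phi_{i,t}\big(u(t),I_i(t)\big),\qquad I_i(t)=\sum_{e=(j\to i)}J_ew_e(t-1)\sum_{s\ge1}h_e(s)S_j(t-s).\tag{1}$$

The weights start from fixed values and follow the multiplicative STDP rule of [2]:

$$w_e(t)=\Pi\Big[w_e(t-1)+\eta f^+(w_e(t-1))P_e^+(t)-\eta f^-(w_e(t-1))P_e^-(t)\Big].\tag{2}$$

Here $\Pi$ clips to $[0,1]$, $f^+(w)=(1-w)^\gamma$, $f^-(w)=w^\gamma$ and $0<\gamma\le1$. The pairing terms are

$$P_e^+(t)=S_i(t-d_e^d)\sum_{s\ge1}W^+(s)S_j(t-d_e^a-s),$$

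$$P_e^-(t)=S_j(t-d_e^a)\sum_{s\ge1}W^-(s)S_i(t-d_e^d-s).$$

We make three assumptions.

- (i) The network is subcritical: $\sum_{e=(j\to i)}|J_e|\le\alpha<1$ for each $i$.
- (ii) The filters satisfy $h_e\ge0$ and $\sum_sh_e(s)=1$, and the windows $W^\pm$ are positive. All are bounded by $C_0e^{-s/\tau}$. The axonal and dendritic delays $d_e^a,d_e^d$ lie in $\{0,\dots,d\}$.
- (iii) Each $\phi_{i,t}$ takes values in $[\nu_0,1]$, where $\nu_0>0$, and is 1-Lipschitz in its second argument.

The dependence of $\phi_{i,t}$ on the pulses and on time is arbitrary. These functions may also be random, independently of the spiking noise, which allows correlated external commands.

The **linear model** is the binned counterpart of the model in [2]:

$$\lambda_i(t)=\nu_i(t)+\sum_kB_{ik}u_k(t)+I_i(t).\tag{3}$$

In it $J_e,B_{ik}\ge0$ and $\sum_kB_{ik}\le b$, for a fixed $b>0$. The external rates are deterministic, with $\nu_0\le\nu_i(t)\le1-\nu_0-b-\alpha$. Initial weights lie in $[w_0,1-w_0]$, where $w_0>0$.

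A **protocol** chooses $u(t)$ as any function of the earlier spikes of the recorded neurons and an independent random seed. It may know all model parameters, including the initial weights. Conditioning ends at $t_*=\lfloor T/\eta\rfloor$, where $T\ge1$.

**Definition.** Fix the network and the placement of the interface. For $0<\delta<1$, a set $A\subseteq E$ is *$\delta$-programmable* if there are thresholds $\vartheta_e$ such that, for every pattern $\sigma\in\{-1,1\}^A$, some protocol gives

$$\mathbb P\big[\sigma_e(w_e(t_*)-\vartheta_e)\ge\delta\big]\ge0.9\qquad\text{for each }e\in A.\tag{4}$$

This is a probabilistic form of fat-shattering [11]. For a linear network, the **write capacity** $\mathcal C(m,r,\delta)$ is the largest such $|A|$, over all choices of $B$ and of at most $r$ recorded neurons.

Positive constants such as $c,C,\delta_0$ may depend on $\alpha,\gamma,\nu_0,d,W^\pm,C_0,\tau,b,w_0$ and $T$. They do not depend on $N$, the graph, $m,r,\delta,\eta$ or the protocol. Proofs are in *Methods*.

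### A. A limit on all stimulation protocols

**Theorem 1.** *Assume (i)–(iii) and $\eta\le c\delta^2$. Every $\delta$-programmable set satisfies*

$$|A|\le Cm/\delta^2,$$

*even if all neurons are recorded. There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, the constants do not depend on $T$. The same statements hold if individual weights are replaced by weighted averages of weights.*

The last sentence covers the group-averaged connections studied in [2]. The theorem also covers pulses that force a whole population to spike, and steerable devices whose $m$ bits select among $2^m$ targets.

The reason for the bound is that a small sample of the stimulus determines the outcome. Write $\|X\|=\max_e\mathbb E|X_e|$.

**Proposition 1.** *Let $\eta\le\varepsilon^2\le c$. There is a random set $\mathcal T$ of time bins, chosen independently of the experiment, with $\mathbb E|\mathcal T|\le C/\varepsilon^2$. From the sampling randomness, the model, the spiking noise and the pulses in $\mathcal T$, one can compute an estimate $\hat w$ with*

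$$\|\hat w-w(t_*)\|\le C\varepsilon.$$

*The computation does not use the protocol. For $\alpha\le\alpha_0$ the constants do not depend on $T$.*

This gives point 1 of the *Introduction*: *at a fixed margin, the number of independently controllable connections grows at most linearly with the number of stimulation channels.*

### B. Triggering on a population vote attains the limit

Let $M$ be the largest number of synapses with pairwise disjoint endpoints.

**Theorem 2.** *Consider the linear model, with $\delta\le\delta_0$ and $\eta\le\delta^4$. There are $J_0,\alpha_1>0$ such that the following hold.*

*(a) If every $J_e\le J_0$, then $\mathcal C(m,N,\delta)\ge c\min\{M,\;m/\delta^2\}$.*

*(b) If every $J_e\le J_0$ and $m\ge2$, then $\mathcal C(m,0,\delta)\ge c\min\{M,\;m^2,\;m/\delta^2\}$.*

*(c) Suppose $\alpha\le\alpha_1$, there are no reciprocal connections, and each neuron has at most $K$ partners. With all neurons recorded, the least $m\ge1$ for which the whole of $E$ can be made $\delta$-programmable is of order $1+\delta^2|E|$. In this part the constants, including $\delta_0$, also depend on $K$.*

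Under the hypothesis of (a), Theorem 1 therefore gives

$$\mathcal C(m,N,\delta)=\Theta(m/\delta^2)\qquad\text{whenever }M\ge m/\delta^2.$$

In the protocol for (a), each channel stimulates the postsynaptic cells of $q\asymp\delta^{-2}$ target synapses. In every bin, the controller converts the spike or silence of each presynaptic cell $j$ into a randomized Gaussian score $G_j$. After a fixed delay $d^\dagger$, the channel fires if

$$\sum_{e=(j\to i)\text{ assigned to the channel}}\sigma_eG_j>0.\tag{5}$$

A channel that listened to its $q$ neurons one at a time would have covariance of order $1/q$ with each. The vote has covariance of order $1/\sqrt q$ with all of them. The thresholds in (4) are the weights predicted for sham stimulation at the same pulse rate.

This gives point 2: *in these networks, a signed population vote is an optimal trigger up to a constant factor.*

### C. How much must be recorded

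**Theorem 3.** *Consider the linear model with time-independent $\nu_i$, $\delta\le\delta_0$ and $\eta\le\delta^4$. Then*

$$\mathcal C(m,r,\delta)\le C\,\frac{m\sqrt{m+r}}{\delta}\,\log^4(1/\delta).$$

*Conversely, whenever $m+r\ge\delta^{-2}$, there is such a network with $\mathcal C(m,r,\delta)\ge cm/\delta^2$.*

The upper bound includes nonlinear, adaptive and time-varying controllers. It shows that capacity of order $m/\delta^2$ requires $m+r\ge c\delta^{-2}\log^{-8}(1/\delta)$.

Consider, for example, a sufficiently large network with constant rates that satisfies Theorem 2(a). One channel programs order $\delta^{-2}$ synapses in closed loop, but at most order $\delta^{-1}\log^4(1/\delta)$ in open loop. By Theorem 2(b), this advantage shrinks to a constant factor once $m\ge\delta^{-2}$.

This gives point 3: *in these networks, up to logarithms, recording is necessary for full capacity precisely when there are fewer than order $\delta^{-2}$ stimulation channels.*

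## III. Discussion

### A. Summary

In the networks of Theorem 2(a), controlling $n\le cM$ synapses independently with margin $\delta$ takes order $1+n\delta^2$ stimulation channels. This is consistent with the broad changes found in [1,2], because synapses that move together count as one degree of freedom.

### B. Consequences for interface design

Additional recording can compensate for a shortage of stimulation channels, but only up to order $\delta^{-2}$ synapses per channel. Beyond that point, more recording or computation gains at most a constant factor. In weakly coupled networks, the same is true of longer conditioning.

### C. Model limitations and future steps

Our results are scaling laws. The constants are not optimized and depend on the bin width. Assumption (i) is stronger than the condition in [2], which bounds the spectral radius only along the trajectory. Theorem 2 assumes a known network and pulses that add to the spike probability. It concerns the weights at the end of conditioning, and makes no claim about their persistence. The exact order of capacity for $m+r\ll\delta^{-2}$ remains open, as does its growth with $T$ at stronger coupling.

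## IV. Methods

### A. Model

We generate spikes from independent noise variables $\omega_{i,t}$, and call $(i,t)$ a *site*. Our filtrations make $\omega_{\cdot,t}$ measurable with respect to $\mathcal F_t$ and independent of $\mathcal F_{t-1}$. The pulse vector $u(t)$ is $\mathcal F_{t-1}$-measurable. The functions $\phi$, the pattern and the seed belong to $\mathcal F_0$, except that in Lemma 4 the controller draws its randomness as it goes.

For Theorem 1, $\omega_{i,t}$ is uniform on $[0,1]$ and $S_i(t)=\mathbf 1\{\omega_{i,t}\le\lambda_i(t)\}$.

For the linear model we use a Kalikow-type construction (cf. [12]). The variable $\omega_{i,t}$ has three independent parts: a fair *coin* $\xi_i(t)\in\{0,1\}$, a uniform variable $U_{i,t}$, and a *label*.

| Label | Probability | Value of $S_i(t)$ |
|---|---|---|
| coin | $2\nu_0$ | $\xi_i(t)$ |
| one | $\nu_i(t)-\nu_0$ | $1$ |
| channel $k$ | $B_{ik}$ | $u_k(t)$ |
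| $(e,s)$ with $e=(j\to i)$ | $J_eh_e(s)$ | $S_j(t-s)\mathbf 1\{U_{i,t}\le w_e(t-1)\}$ |
| zero | the remainder | $0$ |

This realizes (3). Following the synaptic labels from a site defines its *backward path*.

The two constructions share two properties. First, two copies with the same noise and pulses, and with adapted weights $v,v'$, satisfy

$$\mathbb E|S_i-S_i'|(t)\le\sum_{e=(j\to i)}|J_e|\Big(\mathbb E|v_e-v_e'|(t-1)+\sum_sh_e(s)\,\mathbb E|S_j-S_j'|(t-s)\Big).\tag{6}$$

Second, at each site an event of probability $\nu_0$, depending only on $\omega_{i,t}$, forces a spike. For $t>d+1$, let $\chi_e(t)$ indicate that this event occurs at both $(i,t-d_e^d)$ and $(j,t-d_e^a-1)$. For fixed $e$, these indicators are independent with mean $\nu_0^2$. Moreover, $\chi_e(t)$ is independent of $\mathcal F_{t-d-2}$, and $P_e^+(t)\ge W^+(1)\chi_e(t)$.

### B. Theory

#### 1. Network stability

**Lemma 1.** *There are $\theta<1$ and $\Lambda$ with the following property. Suppose two spike arrays evolve after time $t_0$ with the same noise and pulses, and with adapted weights $v,v'$. Then, for $t\ge t_0$,*

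$$\sum_\pm\|P^\pm(t)-P'^\pm(t)\|\le C\theta^{t-t_0}+\Lambda\max_{t_0\le s<t}\theta^{t-1-s}\|v(s)-v'(s)\|.\tag{7}$$

*The same bound holds for $\mathbb E|S_i(t)-S_i'(t)|$. The first term is absent if the arrays agree up to $t_0$. As $\alpha\to0$, one can keep $\theta$ fixed and take $\Lambda=O(\alpha)$.*

*Proof.* Put $a=2/(1+\alpha)$, so that $a>1$ and $a\alpha<1$. By (ii), we can choose $\theta<1$ with $\sum_sh_e(s)\theta^{-s}\le a$ for all $e$, and $\sum_sW^\pm(s)\theta^{-s}<\infty$. Let $D$ be the maximum in (7), and set

$$x=\max_{s\le t}\ \theta^{t-s}\max_i\mathbb E|S_i(s)-S_i'(s)|.$$

Terms with $s\le t_0$ are at most $\theta^{t-t_0}$, and vanish if the arrays agree there. By (6), the others are at most $\alpha D+a\alpha x$. Hence $x\le\theta^{t-t_0}+\alpha D/(1-a\alpha)$. The left side of (7) is at most $Cx$. For $\alpha\le1/2$ we may use $a=4/3$ throughout, which gives the last claim. ∎

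#### 2. Reconstruction from a sample of the stimulus

We combine Maurey's sampling argument [13] with randomized telescoping sums [14]. The sample must be used recursively, because the weights affect the activity that changes them.

*Proof of Proposition 1.* Let $\varepsilon_t\ge\varepsilon$ be a nonincreasing sequence, to be chosen below. Draw independent integers $L_t\ge0$, independent of the experiment, with

$$\mathbb P[L_t=\ell]=\pi_{t,\ell}=\frac{\eta}{2\varepsilon_t^2\ell^3}\qquad(\ell\ge1).$$

These probabilities sum to less than one. Include $L_t$ in $\mathcal F_t$, and put $\mathcal T=\bigcup_{t\le t_*}(t-L_t,t]$. Then $\mathbb E|\mathcal T|\le\sum_t\eta/\varepsilon_t^2$.

Start from $\hat w(0)=w(0)$. Given $\hat w$ up to time $t-1$, consider a network that is silent through time $\max(t-\ell,0)$. Afterwards it runs with the actual noise, the actual pulses and the weight history $\hat w$. Let $P^{\pm,\ell}(t)$ be its pairing terms, and set

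$$Y_e^\ell=f^+(\hat w_e(t-1))P_e^{+,\ell}(t)-f^-(\hat w_e(t-1))P_e^{-,\ell}(t).$$

Thus $Y^0=0$, and $Y^\ell=Y^t$ for $\ell\ge t$. Define

$$\hat w(t)=\Pi[\hat w(t-1)+\eta\hat Y],\qquad \hat Y=\frac{Y^{L_t}-Y^{L_t-1}}{\pi_{t,L_t}},$$

with $\hat Y=0$ when $L_t=0$. This recursion uses only the pulses in $\mathcal T$.

Averaging $\hat Y$ over $L_t$ gives $Y^t$. The $Y^\ell_e$ are uniformly bounded, and Lemma 1 gives $\|Y^\ell-Y^{\ell-1}\|\le C\theta^\ell$. Therefore

$$\mathbb E|\hat Y_e|\le C,\qquad \mathbb E\hat Y_e^2\le C\varepsilon_t^2/\eta.$$

Fix $e$. Write $\Delta=\hat w_e-w_e$, and let $\eta Y_e$ be the unclipped increment in (2). The function $V_t(x)=(x^2+\varepsilon_t^2)^{1/2}$ satisfies

$$|V_t'|\le1,\qquad 0\le V_t''\le1/\varepsilon_t,\qquad xV_t'(x)\ge V_t(x)-\varepsilon_t\ge0.$$

Put $y_e(t)=\mathbb EV_t(\Delta(t))$ and $y=\max_ey_e$. Clipping does not increase distances, and $V_t\le V_{t-1}$. Taylor's formula thus gives

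$$y_e(t)\le y_e(t-1)+\eta\,\mathbb E\big[V_{t-1}'(\Delta(t-1))(Y_e^t-Y_e)\big]+C\eta\varepsilon_{t-1}.$$

With weights evaluated at $t-1$, decompose

$$Y_e^t-Y_e=[f^+(\hat w_e)-f^+(w_e)]P_e^+-[f^-(\hat w_e)-f^-(w_e)]P_e^-+\sum_\pm\pm f^\pm(\hat w_e)(P_e^{\pm,t}-P_e^\pm).$$

By Lemma 1, the final sum contributes at most $\Lambda\max_{s<t}\theta^{t-1-s}y(s)$ to the expectation. The second term contributes at most zero, since $f^-$ is increasing. Since $(f^+)'\le-\gamma$, the first contributes at most

$$-\gamma W^+(1)\,\mathbb E\big[\chi_e(t)\big(V_{t-1}(\Delta(t-1))-\varepsilon_{t-1}\big)\big].$$

Replacing $\Delta(t-1)$ by $\Delta(t-d-2)$ costs $O(\eta)$ and makes the two factors independent. This contribution is therefore at most $-\kappa(y_e(t-1)-\varepsilon_{t-1})+C\eta$, where $\kappa=\gamma W^+(1)\nu_0^2$. The same bound holds for $t\le d+1$, when $\mathbb E|\Delta|\le C\eta$. Altogether,

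$$y(t)\le(1-\eta\kappa)y(t-1)+\eta\Lambda\max_{s<t}\theta^{t-1-s}y(s)+C_1\eta\varepsilon_{t-1},\qquad y(0)=\varepsilon_0.\tag{8}$$

For general $\alpha$, take $\varepsilon_t=\varepsilon$. Gronwall's inequality gives $y(t_*)\le C\varepsilon$, and $\mathbb E|\mathcal T|\le T/\varepsilon^2$.

For the uniform statement, choose $\alpha_0$ so that $\Lambda\le\kappa/2$, and take

$$\varepsilon_t=\varepsilon(1-\eta\kappa/4)^{t-t_*}.$$

For small $\eta$ we have $\theta^{t-1-s}\varepsilon_s\le\varepsilon_{t-1}$ whenever $s<t$. Induction in (8) then gives $y(t)\le\max(1,4C_1/\kappa)\,\varepsilon_t$. Summing a geometric series gives $\mathbb E|\mathcal T|\le4/(\kappa\varepsilon^2)$. Neither bound involves $T$.

In both cases take $\hat w=\hat w(t_*)$. ∎

The next step is the entropy argument for random access codes [9]. Entropies are in bits.

**Lemma 2.** *Let $A$ be $\delta$-programmable. Choose $\sigma$ uniformly and run its protocol. Suppose $\|\hat w-w(t_*)\|\le\delta/10$, where $\hat w$ is a function of a discrete variable $D$ and a variable $Z$ independent of $\sigma$. Then $|A|\le4H(D\mid Z)$.*

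*Proof.* By (4) and Markov's inequality, the sign of $\hat w_e-\vartheta_e$ equals $\sigma_e$ with probability at least $0.8$. Fano's inequality gives $H(\sigma_e\mid D,Z)\le3/4$. Hence

$$H(D\mid Z)\ge I(\sigma;D\mid Z)\ge|A|-\sum_eH(\sigma_e\mid D,Z)\ge|A|/4.\qquad∎$$

*Proof of Theorem 1.* Apply Proposition 1 with $\varepsilon$ a small multiple of $\delta$. Let $Z$ consist of the noise, the functions $\phi$ and the $L_t$. Let $D$ be the pulses in $\mathcal T$. Then $H(D\mid Z)\le m\,\mathbb E|\mathcal T|\le Cm/\delta^2$, and Lemma 2 applies. The expected error in a weighted average is at most $\|\hat w-w(t_*)\|$, so the same proof covers averages. ∎

#### 3. Separation of timescales

From now on the model is linear and $\eta$ is small.

**Lemma 3.** *There are Lipschitz functions $g^\pm:\mathbb R\to[c,1]$, independent of $\alpha$, such that for every protocol, $1\le L\le1/\eta$ and $t\le t_*$,*

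$$w_e(t)=w_e(0)+\eta\sum_{L<s\le t}\sum_\pm\pm g^\pm(w_e(s-L))\,\mathbb E[P_e^\pm(s)\mid\mathcal F_{s-L}]+\mathrm{err}_e(t),\tag{9}$$

*where $\|\mathrm{err}(t)\|\le C\sqrt{\eta L}$.*

*Proof.* Choose $w_1\le w_0/2$ so small that, for $w\le2w_1$,

$$f^+(w)\ge\tfrac12,\qquad f^-(w)\sum_sW^-(s)\le\tfrac14W^+(1)\nu_0^2.$$

After the first $d+1$ bins, an update from this range is at least $\eta W^+(1)(\chi_e/2-\nu_0^2/4)$. To fall below $w_1$, a weight needs a run of at least $c/\eta$ such updates with negative sum. In that run the frequency of $\chi_e$ is below half its mean. Hoeffding's inequality and a union bound over intervals bound this probability by $t_*^2e^{-c/\eta}\le C\eta$.

The upper boundary is treated in the same way using $P^-$, decreasing $w_1$ if necessary. So each weight stays in $[w_1,1-w_1]$, except with probability $C\eta$.

Let $g^\pm$ be $f^\pm$ composed with clipping to this interval. Removing $\Pi$ and replacing $f^\pm$ by $g^\pm$ in the summed recursion costs $O(\eta)$ in norm. Dropping the first $L$ terms and replacing $w_e(s-1)$ by $w_e(s-L)$ costs $O(\eta L)$.

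Finally, subtract from each summand its conditional expectation given $\mathcal F_{s-L}$. The differences are bounded and centered, and are uncorrelated at lags of at least $L$. Their sum, multiplied by $\eta$, has variance at most $C\eta^2t_*L\le C\eta L$. ∎

#### 4. Cross-correlations under the voting protocol

A *stream* is either the coin sequence of a selected neuron or the pulse sequence of a channel. It *touches* that neuron, or the neurons stimulated by that channel. Here each neuron is stimulated by at most one channel, with $B_{ik}=b$.

A *plan* for a set $A$ of synapses divides the streams into *sources* and *sinks*, all sinks being channels. It assigns distinct source–sink pairs, called *links*, to the elements of $A$. For every $e=(j\to i)\in A$, we require that:

- the link of $e$, and no other link, has its source touching $j$ and its sink touching $i$;
- no link has its source touching $i$ and its sink touching $j$.

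Let $Q$ be the set of touched neurons. Regard $J$ as the matrix with entries $J_{ij}=J_{(j\to i)}$, and define

$$\beta=\max_{i\in Q}\sum_{j\in Q}\sum_{n\ge1}(J^n)_{ij}.$$

Let $\Sigma$ be the sink-by-source matrix with entry $\sigma_e$ at the link of $e$, and zero elsewhere.

**Lemma 4.** *There are $c_*\in(0,1/2]$ and $\beta_0>0$, the latter independent of $\alpha$, with the following property. Let $\delta\le\delta_0$, $\eta\le\delta^4$ and $q=\lfloor c_*/\delta^2\rfloor$. For each plan with $\beta\le\beta_0$, there are thresholds such that every pattern with $\|\Sigma\|_{\rm op}^2\le q$ can be achieved in the sense of (4). Only the neurons whose coins are streams, and their presynaptic partners, need to be recorded.*

*Proof.* **Access to the coins.** The recorded spikes determine the incoming weights of a selected neuron $j$, and hence $\lambda_j(t)$. Given the past,

$$\mathbb P[S_j(t)=1\mid\xi_j(t)]=\lambda_j(t)+\nu_0(2\xi_j(t)-1).$$

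The controller can therefore sample a coin from the conditional law of $\xi_j(t)$ given $S_j(t)$. The pairs $(S_j(t),\xi_j(t))$ are conditionally independent across neurons. By induction on time, using the sampled coins gives the same joint law of spikes and pulses as using the true coins. We may thus assume that the true coins are observed.

**The protocol.** Source channels emit independent fair bits. At time $t$, convert the bit $z_x$ of each source $x$ into $G_x=(2z_x-1)|Z_x|$, using fresh standard Gaussians $Z_x$. Then $G$ is a standard Gaussian vector. With another independent standard Gaussian vector $Z'$, set

$$G'=q^{-1/2}\Sigma G+(I-\Sigma\Sigma^\top/q)^{1/2}Z',\qquad u_k(t+d^\dagger)=\mathbf 1\{G_k'>0\}\tag{10}$$

for each sink $k$, where $d^\dagger=d+1$. This is a dichotomized Gaussian construction (cf. [15]). During the first $d^\dagger$ bins the sinks emit independent fair bits.

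We use the zero matrix in place of $\Sigma$ up to time $t_1=t_*-\lceil T_0/\eta\rceil$, where $T_0\le1/2$ is a small constant. The *sham* protocol uses the zero matrix throughout.

We have $\operatorname{Cov}(G')=I$ and $\operatorname{Cov}(G',G)=q^{-1/2}\Sigma$. So all coins and pulses are fair bits, and they are pairwise independent with one exception. For $t>t_1$, the source bit of $e$ at time $t$ and its sink bit at time $t+d^\dagger$ have covariance $\sigma_e\mu$, where

$$\mu=\frac1{2\pi}\arcsin q^{-1/2}.$$

Call these two bits a *linked pair* of $e$.

**The drift.** Take $\ell=\lceil C\log(1/\eta)\rceil$, with $\theta^\ell\le\eta$ and $\ell>2d+1$. Consider a network silent through $t-\ell$ and then run with fixed weights $v$. Let $F_t(v)_e$ be the expectation of $\sum_\pm\pm g^\pm(v_e)P_e^\pm(t)$ in this network. Define $F_t^0$ likewise for the sham protocol. Arguments outside $[0,1]^E$ are clipped. Lemma 1, applied to an independent copy of the window, shows that both maps are $C$-Lipschitz for $\|\cdot\|$, including at random arguments.

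In this network each spike variable equals the constant, coin or pulse at which its backward path ends. A failed transmission or an exit from the window gives the constant zero. The paths and transmissions are independent of all coins and pulses. Consequently, the expected product of two spike variables differs from its sham value by

$$\mu\sum_{e'\in A}\sigma_{e'}\,\mathbb P[\text{the two paths end in a linked pair of }e'].$$

This difference is at most $\mu$ in absolute value.

Now take the two sites at the endpoints of a target $e$. The probability that either path takes at least one step and ends at a neuron of $Q$ is at most $2\beta$. If neither takes a step, the plan allows only a linked pair of $e$ itself, with the postsynaptic site $d^\dagger$ bins after the presynaptic one. At that lag, this event has probability at least $b\min(b,2\nu_0)$.

That lag occurs in $P_e^+$, with coefficient $W^+(d^\dagger+d_e^d-d_e^a)\ge c$. It does not occur in $P_e^-$. Since the windows are summable, a sufficiently small $\beta_0$ gives, uniformly in $v$,

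$$|F_t-F_t^0|_\infty\le C\mu,\qquad \sigma_e(F_t-F_t^0)_e\ge c\mu\quad(e\in A,\ t>t_1+2\ell).\tag{11}$$

Also $F_t=F_t^0$ for $t\le t_1$.

**The weights.** Define the deterministic trajectory

$$v^\sigma(t)=w(0)+\eta\sum_{2\ell<s\le t}F_s(v^\sigma(s-2\ell)),$$

and define $v^0$ using $F^0$. They agree up to $t_1$. By (11) and Gronwall's inequality, $|v^\sigma-v^0|_\infty\le C\mu T_0$ afterwards, with $C$ independent of $T_0$. Using (11) again,

$$\sigma_e(v_e^\sigma-v_e^0)(t_*)\ge c\mu(T_0-2\eta\ell)-C\mu T_0^2.$$

Choose $T_0$ small, then $c_*$, then $\delta_0$, so that the right side is at least $2\delta$. Take $\vartheta=v^0(t_*)$, which does not depend on $\sigma$.

The noise and pulses in $(s-\ell,s]$ are independent of $\mathcal F_{s-2\ell}$. By Lemma 1, the summand in (9) with $L=2\ell$ therefore equals $F_s(w(s-2\ell))$, up to $O(\eta\ell)$ in norm. Gronwall's inequality yields

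$$\|w(t_*)-v^\sigma(t_*)\|\le C\sqrt{\eta\ell}.$$

Each target thus fails with probability at most $C\sqrt{\eta\ell}/\delta$. This is below $0.1$ when $\eta\le\delta^4$ and $\delta\le\delta_0$. ∎

#### 5. Placing the electrodes

*Proof of Theorem 2.* The matrix $\mathsf R=\sum_{n\ge1}J^n=(I-J)^{-1}J$ has row sums at most $1/(1-\alpha)$. In (a) and (b), its entries are at most $J_0/(1-\alpha)$.

Start with $M$ disjoint synapses and retain each independently with probability $\rho$. For a retained synapse, sum $\mathsf R_{ij}$ over its two endpoints $i$ and the endpoints $j$ of the other retained synapses. This sum has conditional mean at most $2\rho/(1-\alpha)$. Discard the synapse if the sum exceeds twice this bound.

By Markov's inequality, some outcome leaves at least $\rho M/2$ synapses. Any plan touching only their endpoints has

$$\beta\le\frac{4\rho+2J_0}{1-\alpha}\le\beta_0,$$

provided $\rho$ and $J_0$ are small. We choose the targets for (a) and (b) from this set.

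**(a)** Assign up to $q$ targets to each channel, and let the channel stimulate their postsynaptic cells. Take the presynaptic coins as sources. Then $\Sigma\Sigma^\top$ is diagonal with entries at most $q$, so Lemma 4 applies to every pattern. For a channel with exactly $q$ targets, (10) is the vote (5).

**(b)** We use two standard facts.

- A matrix with at most $n$ rows and columns, and with independent centered entries bounded by one, has squared operator norm at most $C_2n$ with probability greater than $1/2$ [16, Theorem 4.4.5]. Here $C_2\ge1$ is absolute.
- A family containing more than half of all sign patterns on $n$ coordinates realizes every pattern on some set of at least $n/2$ coordinates. This follows from the Sauer–Shelah lemma [17].

Let $q'=\min(\lfloor m/2\rfloor,\lfloor q/C_2\rfloor)$. Form $\lfloor m/(2q')\rfloor$ blocks, each with $q'$ source channels and $q'$ sink channels. They contain at least $mq'/4$ source–sink pairs. Assign as many targets as possible to distinct pairs. The source of each target stimulates its presynaptic cell, and the sink stimulates its postsynaptic cell.

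This is a plan with no recording, and $\Sigma$ is block diagonal. By the two facts, each block has a subset of at least half its targets on which every pattern extends to one with squared norm at most $q$. By Lemma 4, the union of these subsets is $\delta$-programmable.

**(c)** Choose $\alpha_1$ with $\alpha_1/(1-\alpha_1)\le\beta_0$, so that every plan has $\beta\le\beta_0$. Ignore isolated neurons. Greedily color the others with $K^2+1$ colors, so that neurons within undirected distance two have different colors. Split each color class into as few groups as possible of size at most $\lfloor q/K^2\rfloor$. Give each group a sink channel. This uses $O(1+\delta^2|E|)$ channels.

Link $j\to i$ to the coin of $j$ and the channel of $i$. The coloring and the absence of reciprocal connections give the conditions for a plan. Each row of $\Sigma$ has at most $q/K$ nonzero entries, and each column has at most $K$. Hence $\|\Sigma\|_{\rm op}^2\le q$ for every pattern, and Lemma 4 applies. The lower bound on $m$ is Theorem 1. ∎

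*Proof of the converse statement in Theorem 3.* If $m\ge\delta^{-2}/2$, apply Theorem 2(b) to a large collection of disjoint weak synapses.

Otherwise $r\ge q'$, where now $q'=\lfloor q/C_2\rfloor$. Take $q'$ recorded neurons with no incoming synapses. Connect each to each of $m'=\min(m,q')\ge cm$ further neurons, with $J_e=\min(\alpha,\beta_0)/q'$. Give each further neuron its own sink channel, and use the recorded neurons' coins as sources. This plan is a single block with $\beta\le\beta_0$. The argument in (b) programs at least $m'q'/2\ge cm/\delta^2$ synapses. ∎

#### 6. Interfaces with limited recording

*Proof of the upper bound in Theorem 3.* By Theorem 1, we may assume $m+r\le\delta^{-2}$. Take $\ell=\lceil C\log(1/\delta)\rceil$ with $\theta^\ell\le\delta^2$. Choose the pattern uniformly and run its protocol.

**Step 1: freezing a window.** Fix $t>\ell$, put $v=w(t-\ell)$, and write $\mathbb E_*=\mathbb E[\,\cdot\mid\mathcal F_{t-\ell}]$. Index the bins of $(t-\ell,t]$ by their positions in this window. Let $u'$ be the pulses that the same protocol would emit, with the same noise, if the weights were frozen at $v$ from time $t-\ell$ onward.

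Consider the network with the actual past, the actual pulses and these frozen weights. By Lemma 1, each of its spike variables in the window differs from the actual one with probability at most $C\eta\ell$. If none of the recorded ones differs, induction on time gives $u'=u$. Thus $\mathbb P[u'\ne u]\le Cr\eta\ell^2$.

Let $S'$ be silent before the window and run within it with weights $v$ and pulses $u'$. Another application of Lemma 1 gives

$$\|P^\pm(t)-P'^\pm(t)\|\le C(\theta^\ell+\eta\ell+r\eta\ell^2)\le C\delta^2\ell^2.\tag{12}$$

**Step 2: reduction to moments.** Let $\zeta=S'-\lambda'$ be the innovations of this network. Let $X(t)$ list the $\mathbb E_*$-expectations of

$$1,\qquad u_k'(s)u_{k'}'(s'),\qquad u_k'(s)\zeta_j(s').$$

We claim that

$$\mathbb E_*P_e'^\pm(t)=\sum_p\Gamma^\pm_{ep}(v)X_p(t),\tag{13}$$

where the $\Gamma^\pm_{ep}$ are polynomials with nonnegative coefficients. They do not depend on $t$ or on the protocol. Call $\sum_p\Gamma_p(a,\dots,a)$ the *size* of such an expression, where $a=2/(1+\alpha)$. We also claim that the size in (13) is at most $C$.

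Let $\mathcal J$ be the matrix on window sites with entries $J_ev_eh_e(s-s')$ for $s>s'$. Then

$$S'=\sum_{n\ge0}\mathcal J^n(\nu+Bu'+\zeta).$$

Since $u'=(u')^2$, both $\mathbb E_*S_y'$ and $\mathbb E_*[u_k'(s)S_y']$ have the required form, with size at most $2/(1-a\alpha)$. For distinct sites $x,y$, with $x$ no earlier than $y$,

$$\mathbb E_*[S_x'S_y']=\nu_x\mathbb E_*S_y'+\mathbb E_*[(Bu')_xS_y']+\sum_z\mathcal J_{xz}\mathbb E_*[S_z'S_y'].$$

For $x=y$, the moment is $\mathbb E_*S_x'$. Induction on the sum of the two times gives size at most $2/(1-a\alpha)^2$. Summing against $W^\pm$ proves both claims.

Put $\Gamma_{ep}(v)=\sum_\pm\pm g^\pm(v_e)\Gamma^\pm_{ep}(v)$, clipping arguments to $[0,1]^E$. Since $n\le Ca^n$, the size bound also controls the sum of the partial derivatives. Hence there is a deterministic nonnegative matrix $\mathsf L$, with row sums at most $C$, such that

$$\sum_p|\Gamma_{ep}(v)|\le C,\qquad\sum_p|\Gamma_{ep}(v)-\Gamma_{ep}(\tilde v)|\le\sum_{e'}\mathsf L_{ee'}|v_{e'}-\tilde v_{e'}|.\tag{14}$$

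**Step 3: constraints on the moments.** The pulse–pulse block of $X(t)$ lies in the convex hull of

$$\{zz^\top:z\in\{0,1\}^{m\ell}\}.$$

For the other block, fix $k,s,s'$ and put $c_j=\mathbb E_*[u_k'(s)\zeta_j(s')]$. Let $\mathcal V$ be the set of neurons $j$ such that $(j,s')$ lies on the backward path of a recorded site in the window. Here a path includes its starting site, and transmission failures are ignored.

The set $\mathcal V$ depends only on labels later than $s'$, and $|\mathcal V|\le r\ell$. The numbers $\pi_j=\mathbb P[j\in\mathcal V]$ therefore sum to at most $r\ell$. They do not depend on $t$, the weights or the protocol.

Condition on the past and on all window noise except that at time $s'$. The $\zeta_j(s')$ are then independent, centered and bounded by one. The recorded spikes of the frozen experiment, and hence its pulses, depend on the remaining noise only through $\omega_{j,s'}$ with $j\in\mathcal V$. This follows by induction on time. Indeed, a recorded spike is determined by the noise along its backward path, the pulses so far, and spikes before $s'$.

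So the conditional expectation of $u_k'(s)\zeta_j(s')$ vanishes for $j\notin\mathcal V$. By Bessel's inequality, the squares of these conditional expectations sum to at most one. Applying Cauchy–Schwarz and averaging gives

$$|c_j|\le\pi_j,\qquad\sum_j|c_j|\le\sqrt{r\ell}.\tag{15}$$

Call a sequence $X=(X(t))_{\ell<t\le t_*}$ *admissible* if its constant coordinate is one and every term satisfies (15) and the convex hull constraint.

**Step 4: only cumulative moments matter.** For admissible $X$, define

$$v_e^X(t)=w_e(0)+\eta\sum_{\ell<s\le t}\sum_p\Gamma_{ep}(v^X(s-\ell))X_p(s).$$

For the actual random sequence, Lemma 3 with $L=\ell$, (12)–(14) and Gronwall's inequality give

$$\|w(t_*)-v^X(t_*)\|\le C\delta^2\ell^2.\tag{16}$$

Set $\operatorname{dist}(X,\tilde X)=\max_{t,p}\big|\eta\sum_{s\le t}(X_p-\tilde X_p)(s)\big|$. Each step of $v^X$ is $O(\eta)$. By (14), the total variation in time of $(\Gamma_{ep}(v^X))_p$, summed over $p$, is at most $C$. Summation by parts therefore bounds

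$$\Big|\eta\sum_{\ell<s\le t}\sum_p\Gamma_{ep}(v^X(s-\ell))(X_p-\tilde X_p)(s)\Big|$$

by $C\operatorname{dist}(X,\tilde X)$. Gronwall's inequality then gives

$$|v^X(t_*)-v^{\tilde X}(t_*)|_\infty\le C\operatorname{dist}(X,\tilde X).\tag{17}$$

**Step 5: counting.** Let $\varepsilon$ be a small multiple of $\delta$. We encode each admissible sequence so that its cumulative sums $\eta\sum_{s\le t}X_p(s)$ are determined within $C\varepsilon$. Since $|X_p|\le1$, it suffices to do this on a grid with spacing $\lfloor\varepsilon/\eta\rfloor$ bins. There are $O(1/\varepsilon)$ grid times.

*Pulse–innovation moments.* Fix one of the $m\ell^2$ triples $(k,s,s')$. Ignore coordinates with $\pi_j\le\varepsilon$, whose cumulative sums are at most $T\varepsilon$ in absolute value. At most $r\ell/\varepsilon$ coordinates remain.

Accumulate the positive and negative parts of each separately, rounding down to multiples of $\varepsilon$. By (15), the rounded sums make at most $T\sqrt{r\ell}/\varepsilon$ jumps of size $\varepsilon$ in total. The coordinate, sign and grid time of a jump take $O(\ell)$ bits. All these moments thus cost at most $Cm\sqrt r\,\ell^4/\varepsilon$ bits.

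*Pulse–pulse moments.* Group the grid cells into stretches of $\lceil\sqrt m\rceil$ cells, the last possibly shorter. Since $m\le\delta^{-2}$, there are $O(1/(\varepsilon\sqrt m))$ stretches. At the start of each, store all cumulative sums to accuracy $\varepsilon$, using $O(m^2\ell^3)$ bits.

Suppose a stretch has $n'$ bins, so that $\eta n'\le2\varepsilon\sqrt m$. Draw $n=\lceil Cm\ell\rceil$ independent pairs $(t_i,z_i)$. The time $t_i$ is uniform in the stretch. Given $t_i$, choose the binary vector $z_i$ so that the mean of $z_iz_i^\top$ is the pulse–pulse block of $X(t_i)$. Then

$$\frac{\eta n'}{n}\sum_{i=1}^n\mathbf 1\{t_i\le t\}\,z_iz_i^\top$$

is an unbiased estimate of the cumulative sum within the stretch. By Hoeffding's inequality, a given entry has error greater than $\varepsilon$ with probability at most $2e^{-n/(2m)}$.

There are at most $(m\ell)^2\lceil\sqrt m\rceil$ combinations of entries and grid times. So some sample is accurate for all of them. Storing it takes $O(m^2\ell^2)$ bits. Over all stretches, the cost is at most $Cm^{3/2}\ell^3/\varepsilon$ bits.

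Choose one admissible representative for each code that occurs. Let $D$ be the representative nearest to the actual sequence, and put $\hat w=v^D(t_*)$. By (16) and (17),

$$\|\hat w-w(t_*)\|\le C\varepsilon+C\delta^2\ell^2\le\delta/10,$$

provided $\varepsilon/\delta$ and $\delta_0$ are small enough. The entropy of $D$ is at most $Cm(\sqrt m+\sqrt r)\ell^4/\delta$. Lemma 2 completes the proof. ∎
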